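# Cash in portfolio games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor divides his capital between cash and $d$ independent nonnegative games, without borrowing or short selling, so as to maximize the growth rate. We ask what the solutions of the $d$ one-game problems determine. If $\kappa_i$ is the fraction he would stake on the $i$-th game alone, we prove that his cash lies between $\max\{0,1-\sum\kappa_i\}$ and $\prod(1-\kappa_i)$, and that both bounds are best possible. We also obtain the best bounds when lower bounds on the payoffs are known. For i.i.d. games bounded away from zero, with $0<\kappa<1$, this gives all possible values of the number of games at which cash is abandoned. For games with the fraction and the minimal payoff of the fair St. Petersburg game, this number is 3 or 4. Given the one-game growth rates as well, with $0<\kappa_i<1$, we find the best bounds for the joint growth rate. For games with different distributions we show that a new independent game can bring cash back, and that such returns can follow any prescribed finite pattern.

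## 1 Log-optimal portfolio of independent games

Suppose that in each round an investor has access to cash and to $d$ games. By a *game* we mean a nonnegative, nonconstant random variable $X$ with $\mathbb E\ln(1+X)<\infty$, the amount returned on a unit stake. Throughout, the games $X_1,\dots,X_d$ are independent, and $X_0\equiv1$ is the cash. A portfolio $\mathbf b=(b_0,\dots,b_d)$ has nonnegative components with sum 1. Over i.i.d. rounds, rebalancing to $\mathbf b$ produces the growth rate

$$W(\mathbf b)=\mathbb E\ln\sum_{i=0}^d b_iX_i$$

(cf. Kelly [6] and Breiman [1]). The variables $X_0,\dots,X_d$ are linearly independent, so the maximum $W^*$ is attained at a unique portfolio. Unless stated otherwise, $\mathbf b$ denotes this log-optimal portfolio and $V=\sum_{i=0}^d b_iX_i$ its return. It is characterized by the Kuhn–Tucker conditions

$$\mathbb E\{X_i/V\}\le1,\quad\text{with equality if }b_i>0,\qquad i=0,\dots,d \tag{1}$$

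(cf. Cover and Thomas [2, Theorem 16.2.1]).

If only $X_i$ and cash are offered, we call the optimal stake $\kappa_i\in[0,1]$ the *Kelly fraction* of $X_i$. The corresponding return and growth rate are

$$L_i=1-\kappa_i+\kappa_iX_i,\qquad w_i=\mathbb E\ln L_i .$$

Here (1) reads

$$\mathbb E\{1/L_i\}\le1\ \text{ (equality if }\kappa_i<1),\qquad \mathbb E\{X_i/L_i\}\le1\ \text{ (equality if }\kappa_i>0). \tag{2}$$

Györfi and Kevei [5] studied the fair St. Petersburg game, $\mathbb P\{X=2^{k-2}\}=2^{-k}$ for $k\ge1$. They found $\kappa\approx0.385$ for one game and a total stake of about $0.728$ for two. From three games on, no cash is held. They also observed that for i.i.d. games with mean greater than 1 and a positive lower bound, cash disappears when $d$ is large enough.

Could the number three have been predicted from the number 0.385? More generally, *what do the one-game solutions determine about the portfolio game?* The simplest form of our answer is

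$$1-\sum_{i=1}^d\kappa_i\ \le\ b_0\ \le\ \prod_{i=1}^d(1-\kappa_i). \tag{3}$$

The left inequality says that independent risks are substitutes. This idea belongs to the theory of multiple risks (cf. Kimball [7], and Eeckhoudt and Gollier [3]), and we do not claim it as new. Our main contribution is the right inequality, its refinement in Theorem 1, and the optimality of both sides. The extreme case $\kappa_i=1$ corresponds to McEntire's independence from irrelevant alternatives [10]: if one asset excludes another, further independent assets do not change this.

For bets with finitely many outcomes more is known. Thorp [12] solved the case of two even-money bets, and Whitrow [13] treated many bets numerically. Long [8] compared the joint and the separate stakes by an expansion valid for small edges. Tepelyan and Lam [11] used Laplace transforms to compute the optimum for many binary bets. If bets on all products of the games (parlays) are also offered, the optimal return is $\prod L_i$, with cash $\prod(1-\kappa_i)$ (cf. Grant, Johnstone and Kwon [4], and [8]). Thus (3) says that forbidding parlays never increases the cash. It needs no assumption on the size of the edges, and the means may be infinite.

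## 2 From the components to the portfolio game

### 2.1 One component against the rest

Fix numbers $a_i\in[0,1)$ such that $X_i\ge a_i$ a.s. The choice $a_i=0$ is always allowed. Put

$$p_i=(1-a_i)\kappa_i .$$

**Lemma 1.** *Let $1\le i\le d$.*

*(i) We have $b_i\le\kappa_i$. The inequality is strict if $0<\kappa_i<1$ and some other game has positive weight.*

*(ii) If $b_0>0$, then $p_i<1$ and*

$$\mathbb E\left\{\frac1{V-b_i(X_i-a_i)}\right\}\ge\frac1{1-p_i}.$$

For all-or-nothing bets, (ii) is an identity contained in Long [9].

*Proof.* We omit the index $i$. The variable $U=V-bX$ is independent of $X$. For $x\ge0$ put

$$Z_x=U+bx,\qquad H(x)=\frac1{\mathbb E Z_x^{-1}},\qquad L(x)=1-\kappa+\kappa x,\qquad g=\frac1H-\frac1L .$$

The function $H$ is continuous on $[0,\infty)$, and it is constant if $b=0$. For $b,x>0$ the Cauchy–Schwarz inequality gives

$$H'(x)=b\,\frac{\mathbb EZ_x^{-2}}{(\mathbb EZ_x^{-1})^2}\ge b,\qquad H''(x)=2b^2\,\frac{(\mathbb EZ_x^{-2})^2-\mathbb EZ_x^{-1}\,\mathbb EZ_x^{-3}}{(\mathbb EZ_x^{-1})^3}\le0,$$

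and $H'>b$ if $U$ is nonconstant. By independence,

$$\mathbb E\,g(X)=\mathbb E\frac1V-\mathbb E\frac1{L(X)},\qquad \mathbb E\{Xg(X)\}=\mathbb E\frac XV-\mathbb E\frac X{L(X)}.$$

All four terms on the right are finite. In particular, if $H$ or $L$ vanishes at 0, then $\mathbb P\{X=0\}=0$.

(i) Suppose that either assertion fails. Then $b>0$, $\kappa<1$, and $H-L$ is strictly increasing. By (1) and (2),

$$\mathbb E\,g(X)\le0\le\mathbb E\{Xg(X)\}.$$

Hence $g$ cannot have a constant strict sign on $(0,\infty)$, so $H-L$ has a zero $x_0>0$. Then $(x-x_0)g(x)<0$ for $x\ne x_0$. As $X$ is nonconstant, $\mathbb E\{Xg(X)\}<x_0\mathbb E\,g(X)\le0$, a contradiction.

(ii) Since $H(a)\ge b_0>0$ and $L(a)=1-p$, we have to show that $H(a)\le L(a)$. If $\kappa=0$, this holds because $H$ is nondecreasing and $\mathbb E\{1/H(X)\}=1$. If $\kappa>0$, then (1) and (2) give

$$\mathbb E\{Xg(X)\}\le0\le\mathbb E\,g(X).$$

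Suppose that $H(a)>L(a)$. As $\mathbb E\,g(X)\ge0$, the function $H-L$ has a zero $x_0>a$. By concavity it is positive on $[a,x_0)$ and negative on $(x_0,\infty)$. Thus $(x-x_0)g(x)>0$ for $x\ge a$, $x\neq x_0$. It follows that $\mathbb E\{Xg(X)\}>x_0\mathbb E\,g(X)\ge0$, a contradiction. ∎

### 2.2 Components with large prizes

For $0<p<1$ and $N>1$, let $B(p,N)$ be the *all-or-nothing game* that pays $N$ with probability

$$r=p+\frac{1-p}N$$

and pays 0 otherwise. Its Kelly fraction is $(rN-1)/(N-1)=p$. Consequently, if $0\le a<1$ and $p\le1-a$, the game $a+(1-a)B(p,N)$ has Kelly fraction $p/(1-a)$ and the same optimal growth rate as $B(p,N)$.

Our examples are obtained by letting prizes tend to infinity. Multiplying the whole return vector of an outcome, including its cash coordinate, by a positive number changes neither the optimal portfolio nor the ratios $X_i/V$. This allows us to pass to a limit.

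**Lemma 2.** *Consider a sequence of markets on a fixed finite set of outcomes. Suppose that the probabilities converge to positive limits and that the suitably rescaled return vectors converge to nonzero vectors which span $\mathbb R^{d+1}$. Then the log-optimal portfolios, and the expectations in (1), converge to those of the limit market.*

*Proof.* The limit market has a unique optimal portfolio by strict concavity. The function $e^{W}=\prod_\omega\langle\mathbf b,\mathbf x(\omega)\rangle^{\mathbb P(\omega)}$ is jointly continuous in the portfolio, the vectors and the positive probabilities. So every limit point of the maximizers is a maximizer in the limit market. Its return is positive on every outcome, hence the expectations converge too. ∎

### 2.3 Portfolio game with given Kelly fractions

Number the games so that $a_1\le\dots\le a_d$, and put

$$K_-=\sum_{i=1}^d\kappa_i\prod_{j<i}(1-p_j),\qquad K_+=\sum_{i=1}^d\kappa_i .$$

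**Theorem 1.** *For independent games, the total stake of the log-optimal portfolio satisfies*

$$\min\{1,K_-\}\le1-b_0\le\min\{1,K_+\}.$$

*For any given $\kappa_i\in(0,1)$ and $0\le a_1\le\dots\le a_d<1$, the total stakes obtained from independent two-valued games $X_i\ge a_i$ with these Kelly fractions are dense in this interval.*

If all $a_i=0$, then $K_-=1-\prod(1-\kappa_i)$, and we get (3).

*Proof.* The upper bound follows from Lemma 1(i). For the lower bound we may assume that $b_0>0$, so that $\mathbb E\{1/V\}=1$. Introduce

$$Y_i=b_i(X_i-a_i)\ge0,\qquad \beta_i=(1-a_i)b_i,\qquad m=b_0+\sum_{i=1}^d a_ib_i=1-\sum_{i=1}^d\beta_i>0 .$$

Then $V=m+\sum Y_i$, and $\mathbb E\{Y_i/V\}=\beta_i$ by (1). Let $\varphi_i(t)=\mathbb Ee^{-tY_i}$. The function

$$\mathbb Ee^{-tV}=e^{-mt}\prod_{i=1}^d\varphi_i(t),\qquad t>0,$$

has integral $\mathbb E\{1/V\}=1$, so it is the density of a random variable $T$. For $S\subseteq\{1,\dots,d\}$ and $Y_S=\sum_{i\in S}Y_i$, we have

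$$\mathbb E\prod_{i\in S}\frac1{\varphi_i(T)}=\int_0^\infty e^{-mt}\prod_{i\notin S}\varphi_i(t)\,dt=\mathbb E\frac1{V-Y_S}. \tag{4}$$

The functions $1/\varphi_i$ are positive and nondecreasing. By Chebyshev's association inequality, the left side of (4) is at least $\prod_{i\in S}\mathbb E\{1/\varphi_i(T)\}$. By (4) for singletons and Lemma 1(ii), the $i$-th factor here is at least $1/(1-p_i)$. On the other hand $V-Y_S\ge m$, so

$$\frac1{V-Y_S}=\frac1V+\frac{Y_S}{V(V-Y_S)}\le\frac1V+\frac{Y_S}{mV}.$$

Taking expectations, we arrive at

$$\prod_{i\in S}\frac1{1-p_i}\le1+\frac1m\sum_{i\in S}\beta_i . \tag{5}$$

Put $q=\prod_{i=1}^d(1-p_i)$ and $\pi_i=p_i\prod_{j<i}(1-p_j)$, so that $q+\sum\pi_i=1$. For $S=\{k,\dots,d\}$, inequality (5) becomes

$$\sum_{i\ge k}\beta_i\ge\frac mq\Big(\prod_{j<k}(1-p_j)-q\Big)=\frac mq\sum_{i\ge k}\pi_i . \tag{6}$$

The case $k=1$ gives $m\le q$. The numbers $e_i=a_i/(1-a_i)$ are nonnegative and nondecreasing, so (6) and summation by parts give $\sum e_i\beta_i\ge(m/q)\sum e_i\pi_i$. Therefore

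$$0<b_0=m-\sum e_i\beta_i\le\frac mq\Big(q-\sum e_i\pi_i\Big).$$

The last bracket is thus positive. Since $m\le q$ and $(1+e_i)p_i=\kappa_i$, we conclude that

$$b_0\le q-\sum e_i\pi_i=1-\sum(1+e_i)\pi_i=1-K_- .$$

We turn to the density. If $K_-\ge1$, the interval is a single point and there is nothing left to prove. Otherwise, for $0<\theta\le1$ put $a_i'=1-\theta(1-a_i)\ge a_i$, and take independent games

$$X_i=a_i'+(1-a_i')\,B(\theta p_i,M^{d+1-i}). \tag{7}$$

Their Kelly fractions are $\kappa_i$. Define $q'$ and $\pi_i'$ as above, with $\theta p_i$ in place of $p_i$. As $M\to\infty$, the winning game with the smallest index dominates all the others. The growth rate in the limit market is therefore

$$q'\ln\Big(b_0+\sum a_i'b_i\Big)+\sum\pi_i'\ln b_i .$$

The numbers $b_0+\sum a_i'b_i$ and $(1-a_i')b_i$, $1\le i\le d$, add up to 1. By Gibbs' inequality the maximum is at $b_i=\pi_i'/(1-a_i')$, provided that the sum of these stakes,

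$$K(\theta)=\sum_{i=1}^d\kappa_i\prod_{j<i}(1-\theta p_j),$$

is at most 1. In that case $1-b_0\to K(\theta)$ by Lemma 2. Finally, $K$ is continuous, with $K(1)=K_-$ and $K(0)=K_+$. ∎

So cash is always held if $K_+<1$, and never if $K_-\ge1$. If all $\kappa_i\in(0,1)$ and $K_-<1<K_+$, both cases occur. Indeed, the games (7) leave cash for $\theta=1$ and large $M$. For small $\theta$ they leave none, by Theorem 1 applied with the lower bounds $a_i'$.

### 2.4 Portfolio game with identically distributed components

**Proposition 1.** *If the log-optimal portfolio of some i.i.d. games holds no cash, then this remains true after any finite number of further independent games are added.*

*Proof.* By uniqueness, the i.i.d. games receive equal weights in both markets. We may therefore replace them by their average, which is a game with Kelly fraction 1. Now apply the right side of (3). ∎

In particular, by the case $d=3$ of [5, Proposition 2], no market of independent games containing three fair St. Petersburg games leaves any cash.

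For i.i.d. copies of one game, let $d^*$ be the first $d$ for which $b_0=0$. By Proposition 1, the uniform portfolio $(0,1/d,\dots,1/d)$ is optimal exactly when $d\ge d^*$.

**Proposition 2.** *Let $a,\kappa\in(0,1)$. As $X$ ranges over the games with $X\ge a$ and Kelly fraction $\kappa$, the values of $d^*$ are exactly the integers satisfying*

$$\frac1\kappa<d^*\le\lceil D(a)\rceil,\qquad\text{where }\ D(a)=\frac{\ln a}{\ln(1-(1-a)\kappa)}.$$

*Proof.* With $p=(1-a)\kappa$ we have

$$K_-=\frac{1-(1-p)^d}{1-a},$$

which is at least 1 if and only if $d\ge D(a)$. This proves the upper bound. If $b_0=0$, then $d\ge2$, and $1/d<\kappa$ by Lemma 1(i).

Let $k$ be an integer in the stated range. The function $D$ is continuous, and $D(a')\to1/\kappa$ as $a'\to1$. So there is an $a'\in[a,1)$ with $k-1<D(a')\le k$. Put $p'=(1-a')\kappa$ and $X=a'+(1-a')B(p',M)$. Then $d^*\le k$ by the first part.

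Now take $d=k-1$ and $q'=(1-p')^d$, so that $q'>a'$. In the limit market as $M\to\infty$, the symmetric portfolio with total stake $s$ has growth rate

$$q'\ln(1-(1-a')s)+(1-q')\ln s+\text{const}.$$

This is maximal at $s=(1-q')/(1-a')<1$. By Lemma 2, $d^*=k$ for large $M$. ∎

For the fair St. Petersburg game $a=1/2$ and $\kappa\approx0.385$, so $1/\kappa\approx2.60$ and $D(a)\approx3.24$. These two data force $d^*\in\{3,4\}$, and they allow both values. The table compares the bounds with the rounded values of [5].

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| lower bound | 0.385 | 0.696 | 0.947 | 1 |
| total stake | 0.385 | 0.728 | 1 | 1 |
| upper bound | 0.385 | 0.770 | 1 | 1 |

### 2.5 Portfolio game with given growth rates

Suppose now that both $\kappa_i\in(0,1)$ and $w_i>0$ are given. The optimal growth rate of $B(p,N)$ is

$$r\ln(1-p+pN)+(1-r)\ln(1-p). \tag{8}$$

It is continuous in $N$, tends to 0 as $N\to1$, and tends to $\infty$ as $N\to\infty$. So we can choose independent all-or-nothing games $B_i=B(\kappa_i,N_i)$ with optimal growth rates $w_i$. Let $W_B$ be the growth rate function of their market.

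**Theorem 2.** *For independent games with Kelly fractions $\kappa_i\in(0,1)$ and optimal growth rates $w_i$, we have $W(\mathbf b)\ge W_B(\mathbf b)$ for every portfolio $\mathbf b$. Moreover, for any numbering of the games,*

$$\sum_{i=1}^dw_i\prod_{j<i}(1-\kappa_j)\le W_B^*\le W^*\le\sum_{i=1}^dw_i .$$

*Over all such markets, the minimum of $W^*$ is $W_B^*$ and its supremum is $\sum w_i$.*

The last inequality is the known comparison with parlays [4, 8].

*Proof.* Omit the index. The variable $R=(1-\kappa)/L$ takes values in $(0,1]$, and

$$\mathbb ER=1-\kappa,\qquad \mathbb E\ln R=\ln(1-\kappa)-w. \tag{9}$$

For $v>0$ put $f(x)=\ln(1+(v-1)x)$. Then

$$\mathbb E\ln\big((1-\kappa)v+\kappa X\big)=w+\mathbb Ef(R). \tag{10}$$

The corresponding variable $R_B$ of the game $B$ also satisfies (9), and it takes only two values, $\rho<1$ and 1.

Let $v\ne1$. As the logarithm is strictly concave, there are constants $\lambda_0,\lambda_1,\lambda_2$ for which

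$$h(x)=f(x)-\lambda_0-\lambda_1x-\lambda_2\ln x$$

satisfies $h(\rho)=h'(\rho)=h(1)=0$. The function

$$x^2h''(x)=\lambda_2-\Big(\frac{v-1}{1/x+v-1}\Big)^2$$

is strictly decreasing on $(0,1]$. By Rolle's theorem it vanishes at some $x_0\in(\rho,1)$. On $(0,x_0]$ the function $h$ is convex with a double zero, hence nonnegative. On $[x_0,1]$ it is concave and nonnegative at both ends. Thus $\mathbb Eh(R)\ge0=\mathbb Eh(R_B)$, and (9) gives $\mathbb Ef(R)\ge\mathbb Ef(R_B)$. For $v=1$ this is trivial.

By (10) and scaling,

$$\mathbb E\ln(u+bX)\ge\mathbb E\ln(u+bB)$$

for $u,b>0$. This also holds if $b=0$, and if $u=0$, when the right side is $-\infty$. Replacing the games one at a time, conditionally on the others, we get $W\ge W_B$.

Concavity gives $f(x)\ge x\ln v$ on $[0,1]$, so (10) is at least $w+(1-\kappa)\ln v$. Stake $\kappa_1$ on the first game, the fraction $\kappa_2$ of the remainder on the second, and so on. By induction, the growth rate of this portfolio is at least $\sum w_i\prod_{j<i}(1-\kappa_j)$. This applies in particular to the games $B_i$.

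For the upper bound put $P=\prod L_i$. By (2) and independence, $\mathbb E\{X_i/P\}\le1$ for $0\le i\le d$. Hence $\mathbb E\{V/P\}\le1$, and Jensen's inequality gives $W^*\le\mathbb E\ln P=\sum w_i$.

To approach this value, take $X_i=1-\theta+\theta B(\theta\kappa_i,N_i(\theta))$, with $N_i(\theta)$ chosen so that (8) equals $w_i$. These games have the prescribed data. Let $r_i$ be the probability of a win, and $\ell_i=1-\theta\kappa_i+\theta\kappa_iN_i(\theta)$ the value of $L_i$ after a win. Since $\ell_i\ge e^{w_i}$, letting $\theta\to0$ gives $N_i(\theta)\to\infty$, $r_i\to0$ and $r_i\ln\ell_i\to w_i$. The return $d^{-1}\sum L_i$ is always at least $1-\theta$, and it is at least $\ell_i/d$ if game $i$ wins. Therefore

$$W^*\ge\ln(1-\theta)+\sum_{i=1}^d r_i\ln\frac{\ell_i}d\,\prod_{j\ne i}(1-r_j)\longrightarrow\sum_{i=1}^dw_i .\qquad ∎$$

### 2.6 Portfolio game with additional components

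Proposition 1 suggests that cash, once abandoned, never returns when more independent games are offered. Without identical distributions this is false.

**Theorem 3.** *Let $\mathcal F$ be any family of subsets of $\{1,\dots,n\}$. There are independent finite-valued games $Y,Z,X_1,\dots,X_n$ such that, for every $A\subseteq\{1,\dots,n\}$, the log-optimal portfolio of $Y$, $Z$ and $(X_i)_{i\in A}$ holds cash if and only if $A\in\mathcal F$.*

*On the other hand, in any market of independent games, if some subfamily played on its own leaves no cash, then $b_0<1/e$.*

For $n=1$ and $\mathcal F=\{\{1\}\}$, the investor stakes everything on two games, but keeps cash when a third is offered. By Proposition 1, no example of this kind has fewer games.

*Proof.* For the second statement, (3) applied to the subfamily gives $\sum\kappa_i\ge1$. Applied to the whole market, it gives $b_0\le\prod(1-\kappa_i)<1/e$.

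For the first, put $J=2^n$ and $\nu(A)=\sum_{i\in A}2^{i-1}$. The map $\nu$ is a bijection from the subsets onto $\{0,\dots,J-1\}$. As the Vandermonde matrix is invertible, we can choose positive numbers $u_k,v_k$ such that

$$\sum_{k=1}^J(5u_k-v_k)(k+1)^{\nu(A)}=\begin{cases}-1,&A\in\mathcal F,\\ \ \ \,1,&A\notin\mathcal F.\end{cases} \tag{11}$$

With $k$ running over $1,\dots,J$, define independent games as follows.

- $Y$ takes the values $3/8$, $M$, $M^{3k+1}$ with probabilities proportional to $1$, $1$, $\varepsilon u_k$.
- $Z$ takes the values $0$, $M$, $M^{3k+2}$ with probabilities proportional to $1$, $1$, $\varepsilon v_k$.
- $X_i$ takes the values $0$ and $M^{3k}$, with
$$\mathbb P\{X_i=0\}=\Big(\frac1{J+1}\Big)^{2^{i-1}},\qquad \mathbb P\{X_i\le M^{3k}\}=\Big(\frac{k+1}{J+1}\Big)^{2^{i-1}}.$$

Fix $A$, divide each return vector by its largest coordinate, and let $M\to\infty$. The limit vectors include the unit vector of every available game and a vector with nonzero cash coordinate, so Lemma 2 applies.

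Write $y,z$ for the weights of $Y,Z$, and put

$$\eta=\mathbb P\{Y=3/8,\ Z=0,\ X_i=0\text{ for all }i\in A\}.$$

The limit growth rate is $\eta F(b_0,y,z)+G$. Here $G$ collects the outcomes on which some $X_i$ is largest, and it depends only on $(b_i)_{i\in A}$, while

$$F=\ln\big(b_0+\tfrac38y\big)+(1+\alpha)\ln y+(1+\beta)\ln z+\ln(y+z).$$

The number $\eta\alpha$ is the probability that $Y$ exceeds $M$ and is largest, and $\eta\beta$ is the same probability for $Z$. By independence, as $\varepsilon\to0$,

$$\alpha=2\varepsilon\sum_{k=1}^Ju_k(k+1)^{\nu(A)}+O(\varepsilon^2),\qquad \beta=2\varepsilon\sum_{k=1}^Jv_k(k+1)^{\nu(A)}+O(\varepsilon^2). \tag{12}$$

Scaling the variables of $F$ and those of $G$ separately shows that the best portfolio with $b_0=0$ has $y+z=\eta(4+\alpha+\beta)$. Maximizing $F$ then gives

$$\frac y{y+z}=\frac{2+\alpha}{3+\alpha+\beta}.$$

This portfolio satisfies (1) for all the games. For the cash coordinate, the expectation in (1) is

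$$C_A=\frac{8\eta}{3y}=\frac{8(3+\alpha+\beta)}{3(2+\alpha)(4+\alpha+\beta)}.$$

If $C_A>1$, the limit optimum has positive cash, and so does the optimum for large $M$. If $C_A<1$, this portfolio is the limit optimum. Then $\mathbb E\{1/V\}<1$ for large $M$, which forces $b_0=0$.

In the last fraction, the denominator minus the numerator equals

$$10\alpha-2\beta+3\alpha(\alpha+\beta).$$

By (11) and (12), this is $-4\varepsilon+O(\varepsilon^2)$ for $A\in\mathcal F$, and $4\varepsilon+O(\varepsilon^2)$ otherwise. There are finitely many sets $A$, so it remains to choose $\varepsilon$ small and then $M$ large. ∎

### 2.7 Portfolio game with power utility

Finally, let the investor maximize $\mathbb E\{V^{1-\gamma}/(1-\gamma)\}$ with $\gamma>0$, where $\gamma=1$ stands for the logarithm. In this section $\mathbf b$, $V$, $\kappa_i$ and $L_i$ refer to this criterion. Among these utilities, (3) characterizes the logarithm.

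**Proposition 3.** *The left inequality in (3) holds for all independent finite-valued games if and only if $\gamma\le1$. The right inequality holds for all such games if and only if $\gamma\ge1$.*

The first assertion again concerns the substitution effect, for which we refer to [3].

*Proof.* Let $\gamma\ne1$, and define $k^{-\gamma}=\mathbb EV^{1-\gamma}$ and $k_i^{-\gamma}=\mathbb EL_i^{1-\gamma}$. The Kuhn–Tucker conditions are (1) and (2), with $1/V$ replaced by $(V/k)^{-\gamma}$ and $1/L_i$ by $(L_i/k_i)^{-\gamma}$. In the proof of Lemma 1 take

$$H(x)=\frac{(\mathbb EZ_x^{-\gamma})^{-1/\gamma}}k,\qquad L(x)=\frac{1-\kappa_i+\kappa_ix}{k_i},\qquad g=H^{-\gamma}-L^{-\gamma}.$$

Lyapunov's inequality gives $H'\ge b_i/k$, and the Cauchy–Schwarz inequality gives $H''\le0$. So both sign arguments of that proof apply.

If $\gamma<1$, optimality gives $\mathbb EV^{1-\gamma}\ge\mathbb EL_i^{1-\gamma}$, that is, $k\le k_i$. Then $b_i>\kappa_i$ would make $H-L$ strictly increasing, which the first argument excludes. This proves the left inequality.

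If $\gamma>1$ and $b_0>0$, the second argument gives $H(0)\le(1-\kappa_i)/k_i$. Take $a_i=0$, and let $T$ have the density $k^\gamma t^{\gamma-1}\mathbb Ee^{-tV}/\Gamma(\gamma)$. As in (4),

$$\mathbb E\frac1{\varphi_i(T)}=H(0)^{-\gamma}\ge\Big(\frac{k_i}{1-\kappa_i}\Big)^\gamma,\qquad \mathbb E\prod_{i=1}^d\frac1{\varphi_i(T)}=\Big(\frac k{b_0}\Big)^\gamma .$$

Chebyshev's inequality yields $b_0/k\le\prod\big((1-\kappa_i)/k_i\big)$. For $P=\prod L_i$, the one-game conditions give $\mathbb E\{(V-P)P^{-\gamma}\}\le0$. By the convexity of $x^{1-\gamma}$,

$$\mathbb EV^{1-\gamma}\ge\mathbb EP^{1-\gamma}+(1-\gamma)\,\mathbb E\{(V-P)P^{-\gamma}\}\ge\mathbb EP^{1-\gamma}.$$

Thus $k\le\prod k_i$, which proves the right inequality.

For the converses, take two games that pay $0$ or $N>2$ with equal probabilities. Let $b$ be their common weight and $x=Nb/b_0$. The first-order conditions for one and for two games are

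$$\frac{N\kappa}{1-\kappa}=(N-1)^{1/\gamma}-1,\qquad \frac{N-2}{(1+x)^{\gamma}}+\frac{N-1}{(1+2x)^{\gamma}}=1 .$$

Hence, as $N\to\infty$,

$$\frac\kappa{1-\kappa}\sim N^{1/\gamma-1},\qquad \frac b{b_0}\sim CN^{1/\gamma-1},\qquad C=(1+2^{-\gamma})^{1/\gamma}>1.$$

If $\gamma>1$, then $b\sim C\kappa$, so $b_0<1-2\kappa$ for large $N$. If $\gamma<1$, then $\kappa\to1$ and $b_0\sim(1-\kappa)/(2C)$, so $b_0>(1-\kappa)^2$ for large $N$. ∎
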